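# One Rank per Gate: Limits of Input-Dependent Residual Weights in the Gaussian Low-Rank Model

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepCrossAttention combines the outputs of earlier layers using weights that depend on the input through a scalar gate. In the low-rank model used to analyze it, static weights give exactly the diagonal-plus-low-rank maps. For input-dependent weights, the analysis gives only an upper bound on the risk, which improves the static bound by $O(1/d)$. This work determines how much more is possible for linear targets, standard Gaussian inputs in dimension $d$, and $T$ layers of collective rank $r<d$ with unrestricted weights.

For every gate, the network is no better than the best diagonal-plus-rank-$(r+T+1)$ map. Conversely, there is one smooth gate with which, for $T\ge2$, it approximates every diagonal-plus-rank-$(r+T)$ map. For the ReLU gate and $d\ge2(r+T+1)$, the largest gain over static weights is $\Theta(T)$ among targets within unit operator norm of the identity. The lower bounds also hold for arbitrary nonlinear layers that read the same number of directions. For such layers, we show that a step gate gains $2T/\pi+O(1)$ on a copying task.

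## 1. Introduction

Many recent architectures replace the plain sum in a residual network by a learned combination of earlier layer outputs. DeepCrossAttention (Heddes et al., 2025) is built on three such generalized residual networks. GRN-v1 learns one weight per connection, and GRN-v2 learns one per connection and feature. GRN-v3 adds a weight that depends on the input through a ReLU gate.

Heddes et al. study these networks on the task of learning $x\mapsto Ax$ in $\mathbb R^d$ with $T$ linear layers whose ranks sum to $r<d$. They characterize GRN-v1 and GRN-v2 exactly. For GRN-v3, the version that DeepCrossAttention uses, they exhibit a subclass and bound its risk on Gaussian inputs. That bound improves their GRN-v2 bound by $O(\|A-I\|^2/d)$.

**The value of a gate.** This leaves a wide range of possibilities. The gates might be nearly useless. They also turn a stack of linear layers into a deep nonlinear network, which could pack many real numbers into each coordinate and so escape the rank constraint. We ask: *how much rank can input-dependent weights replace?*

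**Our contribution.** We answer this question for linear targets, standard Gaussian inputs and squared loss, with no restriction on the size of the weights.

First, no gate is worth more than $T+1$ units of rank, on any target. Second, one fixed smooth gate is worth $T$ units on every target when $T\ge2$. These two results locate the best achievable risk to within one unit of rank, and to within a factor $1-o(1)$ when $r=o(d)$.

Third, we study standard gates. For ReLU and $d\ge2(r+T+1)$, the largest gain over GRN-v2 among targets with $\|A-I\|\le1$ has order $T$. This exceeds the term in the earlier analysis by a factor of order $dT$. ReLU still falls short of the best gate by a constant factor for large $T$.

The table shows the reduction in risk, relative to GRN-v2, on a copying task where each unit of rank reduces the risk by exactly one. It assumes $d\ge 2(r+T+1)$. Nonlinear layers are arbitrary functions of a rank-$r_t$ projection of their input.

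| Gate | Layers | Gain at least | Gain at most |
|---|---|---|---|
| ReLU | linear | $T/500$ | $0.819\,(T+1)$ |
| ReLU | nonlinear | $0.603\,T$ | $0.819\,(T+1)$ |
| step | nonlinear | $\frac2\pi T$ | $\frac2\pi(T+1)$ |
| our gate $\sigma_*$, $T\ge2$ | either | $T$ | $T+1$ |

We do not determine the exact constant for ReLU.

## 2. Related Work

DenseFormer (Pagliardini et al., 2024) uses static weights across depth. Hyper-Connections (Zhu et al., 2024) and MUDDFormer (Xiao et al., 2025) also use dynamic ones. The closest work is Heddes et al. (2025), whose model we adopt. Chen et al. (2026) determine how many static diagonal-plus-low-rank factors a matrix needs, and note that a low-rank layer is blind to its null space. In GRN-v3 that null space moves with the input. Wu et al. (2026) prove a benefit of nonlinear low-rank branches for in-context learning. We know of no earlier lower bound on the risk of GRN-v3 in this model.

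Several ideas in our proofs come from elsewhere. Conditioning on adaptive linear measurements of a Gaussian is standard in information-based complexity (Traub et al., 1988). Storing two numbers in one goes back to Shannon (1949). Assembling one activation function from countably many pieces follows Maiorov and Pinkus (1999). Our linear ReLU example uses the phenomenon that principal curves are saddle points of the reconstruction error (Duchamp and Stuetzle, 1996). The constant $2/\pi$ appears in Shevchenko et al. (2023) for sign encoders with linear decoders. Our Lemma C.1 allows any decoder, covers ReLU, and permits further linear measurements that depend on the gates.

## 3. Method

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $u_+=\max(u,0)$. A *gate* is a Borel function $\sigma:\mathbb R\to\mathbb R$. The ReLU gate is $u_+$ and the step gate is $\mathbf 1(u>0)$. The layer ranks are integers $r_t\ge1$, and we always assume $r=\sum_{t=1}^Tr_t<d$.

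**Input-dependent weights (GRN-v3).** Set $f_0=x$ and
$$
g_t=\sum_{s=0}^{t-1}\big(B_{ts}+\sigma(w_t^{\sf T}f_s)I\big)f_s,\qquad f_t=V_tg_t,\qquad \hat y=g_{T+1}. \tag{3.1}
$$
The weights are diagonal matrices $B_{ts}$, vectors $w_1,\dots,w_{T+1}\in\mathbb R^d$, and matrices $V_1,\dots,V_T$ with $\operatorname{rank}V_t\le r_t$. With the ReLU gate, this is the low-rank GRN-v3 of Heddes et al.

**Excess risk.** For $x\sim N(0,I_d)$ and $A\in\mathbb R^{d\times d}$, define
$$
\mathsf{ER}_\sigma(A)=\inf_{\text{weights}}\mathbb E|Ax-\hat y|^2,\qquad
E_k(A)=\inf_{\substack{D\text{ diagonal}\\ \operatorname{rank}M\le k}}\|A-D-M\|_F^2 .
$$
By Theorem 4.1 of Heddes et al., the optimal excess risk of GRN-v2 is $E_r(A)$. The *gain* from input-dependent weights is therefore
$$
\Gamma_\sigma(A)=E_r(A)-\mathsf{ER}_\sigma(A).
$$

**The copying task.** When $d\ge2m$ with $m=r+T+1$, let
$$
A_{\rm copy}=I+\sum_{i=1}^m e_{m+i}e_i^{\sf T}.
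$$
This matrix has full rank and $\|A_{\rm copy}-I\|=1$. It has an off-diagonal block $I_m$ that no diagonal matrix affects. The Eckart–Young theorem then gives $E_k(A_{\rm copy})=(m-k)_+$.

## 4. Theoretical analysis

We first treat arbitrary gates, then the ReLU and step gates, and finally nonlinear layers. All proofs are in the appendices.

### 4.1 Low-rank linear model

**Theorem 4.1.** *For every gate $\sigma$ and every $A$,*
$$
\mathsf{ER}_\sigma(A)\ge E_{r+T+1}(A).
$$
*If $r+T\le d-2$, then also*
$$
\mathsf{ER}_\sigma(A)\ge\Big(1-\frac{r+T+2}{d+1}\Big)E_{r+T}(A).
$$

The proof concedes one direction of the input to each gate vector. This looks wasteful, because a layer has no spare coordinate in which to store that direction. The next theorem shows that the network can recover it anyway.

**Theorem 4.2.** *There is a $C^\infty$, $1$-Lipschitz gate $\sigma_*$ such that, for every $d$, every $T\ge2$, all layer ranks with $r<d$, and every $A$,*
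$$
\mathsf{ER}_{\sigma_*}(A)\le E_{r+T}(A).
$$

Thus, for $T\ge2$ and $r+T\le d-2$, some gate gives $\mathsf{ER}_\sigma(A)=0$ if and only if $A$ is a limit of diagonal-plus-rank-$(r+T)$ matrices.

### 4.2 Gain of the ReLU gate

Let $\bar E_A$ be the largest convex function on $[0,\infty)$ with $\bar E_A(k)\le E_k(A)$ for all integers $k\ge0$. It is nonnegative and vanishes on $[d,\infty)$, so it is nonincreasing.

**Theorem 4.3.** *Let $\theta=\frac12+\frac1\pi$ for the ReLU gate and $\theta=\frac2\pi$ for the step gate. For either gate and every $A$,*
$$
\mathsf{ER}_\sigma(A)\ge\bar E_A\big(r+\theta(T+1)\big).
$$
*In particular, $\Gamma_\sigma(A_{\rm copy})\le\theta(T+1)$ when $d\ge2(r+T+1)$.*

The main step shows that $J$ ReLU units explain at most $(\frac12+\frac1\pi)J$ of the variance of a standard Gaussian vector, under any decoder. Orthonormal weights attain this value.

**Theorem 4.4.** *(i) For every gate and every $A$, we have $\Gamma_\sigma(A)\le7(T+1)\|A-I\|^2$.*

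*(ii) If $d\ge2(r+T+1)$, then $\Gamma_{\rm ReLU}(A_{\rm copy})\ge T/500$. Hence*
$$
\frac T{500}\le\sup_{\|A-I\|\le1}\Gamma_{\rm ReLU}(A)\le7(T+1).
$$

### 4.3 Insights from the analysis

**Role of depth.** The optimal risk of GRN-v2 depends on the layers only through $r$. The largest gain of GRN-v3 is proportional to the number of layers over which this rank is spread. The network evaluates about $T^2/2$ gates, but our lower bounds are charged only for the $T+1$ that act on $x$.

**Role of model size.** Heddes et al. count $2dr+dT(T+1)/2$ parameters for GRN-v3. A static map $D+M$ with $\operatorname{rank}M\le r+T+1$ needs $2d(r+T+1)+d$, which is fewer once $T\ge5$. By Theorem 4.1, its optimal risk is no larger, for every target and every gate. So for $T\ge5$ this model cannot show that the full GRN-v3 is more parameter-efficient than a static diagonal skip connection.

**Role of the input distribution.** Isotropy alone does not give our lower bounds. Let $A$ be symmetric with orthonormal eigenvectors $v_i$ and eigenvalues $\lambda_i$. Let $x$ be uniform on $\{\sqrt d\,v_i\}$, so that $\mathbb E xx^{\sf T}=I$. Choose $\alpha<\min_i\lambda_i$ and $w$ with $\sqrt d\,w^{\sf T}v_i=\lambda_i-\alpha$. Then $(\alpha+(w^{\sf T}x)_+)x=Ax$, with every $V_t$ equal to zero.

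### 4.4 Extension to nonlinear models

Replace the layers in (3.1) by $f_t=\psi_t(W_tg_t)$, where $W_t\in\mathbb R^{r_t\times d}$ and $\psi_t:\mathbb R^{r_t}\to\mathbb R^d$ is any Borel map. This includes linear layers and the MLP layers considered by Heddes et al. Write $\mathsf{ER}^{\rm nl}_\sigma$ for the optimal risk, with the infimum also taken over the $\psi_t$, and put $\Gamma^{\rm nl}_\sigma=E_r-\mathsf{ER}^{\rm nl}_\sigma$.

**Proposition 4.5.** *(i) Theorems 4.1, 4.3 and 4.4(i) hold for nonlinear layers. For a constant gate, $\Gamma^{\rm nl}_\sigma(A)=0$ for every $A$.*

*(ii) If $d\ge2(r+T+1)$, then*
$$
\Gamma^{\rm nl}_{\rm step}(A_{\rm copy})\ge\frac2\pi T,\qquad
\Gamma^{\rm nl}_{\rm ReLU}(A_{\rm copy})\ge\Big(\frac\pi4+\frac1\pi-\frac12\Big)T .
$$

Nonlinear layers therefore gain nothing without gates. With them, the constant $2/\pi$ in Theorem 4.3 is optimal.

## 5. Conclusion

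For linear targets and Gaussian inputs, the input-dependent weights of GRN-v3 replace at most $T+1$ units of rank, and a suitable gate replaces $T$ units when $T\ge2$. For $d\ge2(r+T+1)$, ReLU achieves the same order of gain on the copying task, with a smaller constant whose exact value remains open. Our constructions use diverging weights and say nothing about what training finds. As in the original analysis, the model omits attention and normalization.

## A. Proof of Theorem 4.1

We allow the nonlinear layers of Section 4.4. Define
$$
H_t=\sigma(w_t^{\sf T}x),\qquad Z_t=W_t(B_{t0}+H_tI)x,\qquad Z=(Z_1,\dots,Z_T)\in\mathbb R^r .
$$
The vector $W_tg_t$ equals $Z_t$ plus a function of $f_1,\dots,f_{t-1}$. By induction, every $f_t$ with $t\ge1$ is a function of $Z$. Hence
$$
\hat y=(B_{T+1,0}+H_{T+1}I)x+F(Z),\qquad Z=R(H_1,\dots,H_T)\,x, \tag{A.1}
$$
for a Borel map $F$ and an $r\times d$ matrix-valued function $R$.

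If $P$ is an orthogonal projector of rank $d-k$ and $D$ is diagonal, then
$$
\|(A-D)P\|_F^2\ge E_k(A), \tag{A.2}
$$
because $(A-D)(I-P)$ has rank at most $k$.

Let $J\in\{T,T+1\}$ and $k=r+J$. We may assume $k<d$, since otherwise $E_k=0$. Put $\xi=(w_t^{\sf T}x)_{t\le J}$. Let $S(\xi)$ be a $k$-dimensional subspace containing $w_1,\dots,w_J$ and the rows of $R$, chosen measurably by Gram–Schmidt. Let $\mu$ be the projection of $x$ onto $S(\xi)$, and let $P$ project onto $S(\xi)^\perp$.

Condition first on $\xi$ and then on $\mu$. Each step is a linear measurement of a Gaussian vector. So, given $O=(\xi,\mu)$,
$$
x\overset{d}=\mu+Pg,\qquad g\sim N(0,I).
$$
Moreover, $Z$ is a function of $O$, and $\mathbb E|\mu|^2=d-(d-k)=k$.

**First bound.** Take $J=T+1$. The diagonal matrix $D=B_{T+1,0}+H_{T+1}I$ is then a function of $O$. By (A.1), the conditional risk is at least $\|(A-D)P\|_F^2$. Now apply (A.2).

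**Second bound.** Take $J=T$ and $n=d-k\ge2$, and fix $O$. Let $v$ be a unit vector in the range of $P$ such that $Pw_{T+1}$ is a multiple of $v$. Put $\zeta=v^{\sf T}g$ and $P'=P-vv^{\sf T}$. Then $H_{T+1}$ is a function of $\zeta$, while $P'g$ is centered and independent of $\zeta$.

The conditional risk is at least $\mathbb E\|(A-B_{T+1,0}-H_{T+1}I)P'\|_F^2$. Since $P'\ne0$, we may assume that $H_{T+1}$ has a finite conditional second moment. Write $H_{T+1}=\alpha+s$ with $\alpha$ constant and $\mathbb Es=0$, and put $N=A-B_{T+1,0}-\alpha I$. The conditional risk equals
$$
\|NP'\|_F^2+(n-1)\mathbb Es^2+\mathbb E\big|(N-sI)(\mu+\zeta v)-F(Z)\big|^2 .
$$

Let $a_1=\mathbb E[s\zeta]$ and $a_2=\mathbb E[s\zeta^2]$. Bessel's inequality for the orthonormal functions $\zeta$ and $(\zeta^2-1)/\sqrt2$ gives $\mathbb Es^2\ge a_1^2+a_2^2/2$. Projecting onto $\zeta$ bounds the last term below by $|e|^2$, where $e=Nv-a_1\mu-a_2v$. By Cauchy–Schwarz,
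$$
|Nv|^2\le\big(|e|+|a_1||\mu|+|a_2|\big)^2
\le\Big(1+\frac{|\mu|^2+2}{n-1}\Big)\Big(|e|^2+(n-1)\big(a_1^2+\tfrac12a_2^2\big)\Big).
$$
Since $\|NP'\|_F^2+|Nv|^2=\|NP\|_F^2\ge E_k(A)$, the conditional risk is at least
$$
\frac{n-1}{n+1+|\mu|^2}\,E_k(A).
$$
By Jensen's inequality, the mean of this fraction is at least $\frac{n-1}{n+1+k}=1-\frac{k+2}{d+1}$. ∎

## B. Proof of Theorem 4.2

The gate in front of each layer will round one input direction to a fine grid, which leaves room for a second direction in the low-order digits. The output gate will read those digits. Two kinds of interference must be removed: gates also act on earlier layer outputs, and each gate multiplies the whole output of a layer.

Let $\mathcal G=C_c^\infty(\mathbb R\setminus\{0\})$. Fix $d$, $T\ge2$ and the ranks. Let $\mathcal F$ be the closure in $L^2(N(0,I))$ of the maps computed by (3.1) with linear layers and a gate in $\mathcal G$. We first show that one gate can imitate two.

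**Lemma B.1.** *Let $\alpha,\beta\in\mathcal G$, and consider a network in which each $g_t$ uses either $\alpha$ or $\beta$. Replace both gates by $\sigma_c(u)=\alpha(u)+\beta(u/c)$, and multiply $w_t$ by $c$ wherever $\beta$ was used. As $c\to\infty$, the output converges in $L^2$ to the original output.*

*Proof.* For each fixed $u$ and all large $c$, we have $\sigma_c(u)=\alpha(u)$ and $\sigma_c(cu)=\beta(u)$. By induction on $t$, the two networks agree at each fixed $x$ for all large $c$. The gates are uniformly bounded, so the outputs are bounded by $C|x|$ uniformly in $c$. Dominated convergence finishes the proof. ∎

**Step 1: decoupling the layers.** Take any $\alpha,\beta\in\mathcal G$, diagonal matrices $D,D_t,B_t$, vectors $a_t$, and matrices $U_t\in\mathbb R^{d\times r_t}$, $W_t\in\mathbb R^{r_t\times d}$. We claim that $\mathcal F$ contains
$$
Dx+\sum_{t=1}^T\big(B_t+\beta(z_{t,1})I\big)U_tz_t,\qquad z_t=W_t\big(D_t+\alpha(a_t^{\sf T}x)I\big)x, \tag{B.1}
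$$
where $z_{t,1}$ is the first entry of $z_t$.

By continuity we may assume that $[U_1,\dots,U_T]$ has rank $r$. Choose $w$ with $w^{\sf T}U_t=(1,0,\dots,0)$ for all $t$. Since $r<d$, there is also $w_\perp\ne0$ with $w_\perp^{\sf T}U_t=0$ for all $t$.

Let $\tau>0$. For $t\le T$, use the gate $\alpha$ and set
$$
V_t=\tau U_tW_t,\qquad w_t=a_t,\qquad B_{t0}=D_t,\qquad B_{ts}=0\quad(s\ge1).
$$
At the output, use the gate $\beta/\tau$ and set
$$
B_{T+1,0}=D,\qquad B_{T+1,t}=B_t/\tau,\qquad w_{T+1}=w/\tau+Kw_\perp .
$$
This network lies in $\mathcal F$ by Lemma B.1. It has $f_t=\tau U_tz_t^\tau$, where
$$
z_t^\tau=z_t+\tau\sum_{1\le s<t}\alpha(a_t^{\sf T}f_s)W_tU_sz_s^\tau=z_t+O(\tau|x|).
$$
Its output is (B.1) with $z_t^\tau$ in place of $z_t$, plus $\tau^{-1}\beta(w_{T+1}^{\sf T}x)x$. For fixed $\tau$, this extra term tends to zero almost surely as $K\to\infty$. We then let $\tau\to0$. Each limit is dominated by a multiple of $|x|$, which proves the claim.

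**Step 2: sending a second direction to the output gate.** Suppose that $a_t$ has no zero entries and that the first row of $W_t$ is $a_t^{\sf T}$. We claim that, for any vectors $b_t$ and any $\chi\in C_c^\infty((\mathbb R\setminus\{0\})\times\mathbb R)$, the set $\mathcal F$ contains
$$
Dx+\sum_{t=1}^T\big(B_t+\chi(a_t^{\sf T}x,b_t^{\sf T}x)I\big)U_tW_tx . \tag{B.2}
$$

Let $\omega_n:\mathbb R\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)$, and equal to one on $|u|\le\frac12-\frac1n$. With $k$ ranging over the integers, set
$$
\alpha_n(u)=\sum_{\sqrt n\le|k|\le n^2}\omega_n(nu-k)\Big(\frac k{nu}-1\Big),\qquad
\beta_n(u)=\sum_k\chi\Big(\frac kn,\;n^2\Big(u-\frac kn\Big)\Big).
$$
For large $n$, both functions lie in $\mathcal G$, and the terms of each sum have disjoint supports. Thus $\sup|\alpha_n|\le1/(2\sqrt n-1)$ and $\sup|\beta_n|\le\sup|\chi|$.

Use these gates in (B.1), with $D_t=I+n^{-2}\operatorname{diag}(b_{t,i}/a_{t,i})$. Then $z_t\to W_tx$. Writing $\xi=a_t^{\sf T}x$ and $\eta=b_t^{\sf T}x$, we have
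$$
z_{t,1}=\xi\big(1+\alpha_n(\xi)\big)+\eta/n^2 .
$$
With probability tending to one, $|\eta|\le n/2$ and $|n\xi-k|\le\frac12-\frac1n$ for some $k$ with $\sqrt n\le|k|\le n^2$. On this event $z_{t,1}=k/n+\eta/n^2$, so $\beta_n(z_{t,1})=\chi(k/n,\eta)$ for large $n$. Hence $\beta_n(z_{t,1})\to\chi(\xi,\eta)$ in probability. The outputs are bounded by $C|x|$ uniformly in $n$, so they converge to (B.2) in $L^2$.

**Step 3: confining the output gate to one column.** Let $\operatorname{rank}M\le r+T$, and write
$$
M=\sum_{t=1}^T\big(p_ta_t^{\sf T}+q_tb_t^{\sf T}+Q_tR_t\big),\qquad Q_t\in\mathbb R^{d\times(r_t-1)},\quad R_t\in\mathbb R^{(r_t-1)\times d}.
$$
We claim that $(D+M)x\in\mathcal F$. Since $\mathcal F$ is closed, we may assume that $a_1$, all $p_t$, all $q_t$, and $\sum_{t\ge2}p_t$ have no zero entries.

We use cancellation between layers, which requires $T\ge2$. Put
$$
a_1^\lambda=a_1,\quad p_1^\lambda=p_1-\lambda\sum_{t\ge2}p_t,\qquad
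a_t^\lambda=a_1+a_t/\lambda,\quad p_t^\lambda=\lambda p_t\quad(t\ge2).
$$
Then $\sum_tp_t^\lambda(a_t^\lambda)^{\sf T}=\sum_tp_ta_t^{\sf T}$. As $\lambda\to\infty$, every $a_t^\lambda$ tends to $a_1$ and every entry of every $p_t^\lambda$ diverges.

For large $\lambda$, apply (B.2) with the vectors $a_t^\lambda$ and
$$
B_t=\operatorname{diag}(p_{t,i}^\lambda/q_{t,i}),\qquad U_t=[\,q_t,\;B_t^{-1}Q_t\,],\qquad W_t=\begin{bmatrix}(a_t^\lambda)^{\sf T}\\R_t\end{bmatrix}.
$$
We have $B_tU_tW_t=p_t^\lambda(a_t^\lambda)^{\sf T}+Q_tR_t$. Since $B_t^{-1}\to0$, we also have $U_tW_t\to q_ta_1^{\sf T}$. Letting $\lambda\to\infty$ shows that $\mathcal F$ contains
$$
Dx+\sum_t(p_ta_t^{\sf T}+Q_tR_t)x+\sum_tq_t\,\xi\,\chi(\xi,b_t^{\sf T}x),\qquad \xi=a_1^{\sf T}x .
$$
Finally, take $\chi(\xi,\eta)$ to be $\eta/\xi$ times smooth cutoffs with values in $[0,1]$ that tend to one on $\{\xi\ne0\}$. By dominated convergence, the last sum tends to $\sum_tq_tb_t^{\sf T}x$. This proves the claim.

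**Step 4: one gate for all targets.** A *task* consists of a dimension, a depth $T\ge2$, layer ranks, a rational $\varepsilon>0$, and a target $D+M$. Here $D$ is rational and diagonal, and $M$ is a product of two rational matrices with inner dimension $r+T$. Enumerate the tasks. By Step 3, task $j$ is solved with risk below $\varepsilon_j$ by a network with some gate $\rho_j\in\mathcal G$.

Set $\sigma_0=0$ and $\sigma_j=\sigma_{j-1}+\rho_j(\cdot/c_j)$. Let $\mathcal N_j$ be the network for task $j$ with all its vectors $w_t$ multiplied by $c_j$. By Lemma B.1 and induction, we can choose $c_j$ so large that:

- under $\sigma_j$, every $\mathcal N_i$ with $i\le j$ has risk below $\varepsilon_i$;
- the support of $\rho_j(\cdot/c_j)$ avoids $[-j,j]$ and the support of $\sigma_{j-1}$;
- the derivative of $\rho_j(\cdot/c_j)$ is at most one in absolute value.

The limit $\sigma_*$ is smooth and $1$-Lipschitz. For each $x$, the output of $\mathcal N_i$ under $\sigma_j$ eventually equals its output under $\sigma_*$. By Fatou's lemma, its risk under $\sigma_*$ is at most $\varepsilon_i$. The enumerated targets are dense among diagonal-plus-rank-$(r+T)$ matrices, so the theorem follows. ∎

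## C. Proof of Theorem 4.3

We again allow nonlinear layers. The proof rests on the following lemma.

**Lemma C.1.** *Let $\sigma$ be the ReLU or step gate, with $\theta$ as in Theorem 4.3. Let $x\sim N(0,I_d)$ and $H=(\sigma(w_j^{\sf T}x))_{j\le J}$, and let $R:\mathbb R^J\to\mathbb R^{r\times d}$ be Borel. Put $O=(H,R(H)x)$ and $C=\operatorname{Cov}(x\mid O)$. Then*
$$
0\preceq C\preceq I,\qquad \mathbb E[d-\operatorname{tr}C]\le r+\theta J .
$$

Apply the lemma to (A.1) with $J=T+1$. Put $N=A-B_{T+1,0}-H_{T+1}I$ and $\kappa=d-\operatorname{tr}C$. The conditional risk is at least $\operatorname{tr}(N^{\sf T}NC)$.

Minimize this trace over all $C$ with $0\preceq C\preceq I$ and trace $d-\kappa$. The minimum is the linear interpolation, at $\kappa$, of the tail sums $k\mapsto\sum_{i>k}s_i(N)^2$ of squared singular values. Each tail sum is at least $E_k(A)$, so the conditional risk is at least $\bar E_A(\kappa)$. Jensen's inequality and monotonicity give the first statement. The second follows from $\bar E_{A_{\rm copy}}(\kappa)=(m-\kappa)_+$. ∎

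### C.1 A one-dimensional inequality

**Lemma C.2.** *There is a concave nondecreasing function $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(\sqrt{2/\pi})=2/\pi$ and the following property. If $q$ is a probability density on $(0,\infty)$ and $q(y)e^{y^2/2}$ is log-concave, then*
$$
q(0+)\int_0^\infty y\,q(y)\,dy\le\Psi\big(q(0+)\big).
$$

*Proof.* For $b\in\mathbb R$, let $q_b(y)=\lambda(b)e^{-by-y^2/2}$ be normalized on $(0,\infty)$. Denote its mean, variance and third central moment by $a$, $v$ and $\kappa_3$. Differentiation in $b$ gives
$$
\lambda'=\lambda a,\qquad a'=-v,\qquad v'=-\kappa_3 .
$$
The function $\lambda$ increases from $0$ to $\infty$. Define $\Psi(\lambda(b))=\lambda(b)a(b)$ and $\Psi(0)=0$. Since $\lambda(0)=a(0)=\sqrt{2/\pi}$, we have $\Psi(\sqrt{2/\pi})=2/\pi$. Also
$$
\Psi'(\lambda(b))=a-\frac va,\qquad \frac d{db}\Big(a-\frac va\Big)=\frac{\kappa_3a-va^2-v^2}{a^2}.
$$

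Every centered log-concave real random variable satisfies $\mathbb EX^3\le2(\mathbb EX^2)^{3/2}$ (Bubeck and Eldan, 2015, Lemma 2). Hence $\kappa_3a\le2v^{3/2}a\le va^2+v^2$, and $\Psi$ is concave. A nonnegative concave function on $[0,\infty)$ is nondecreasing.

The desired inequality is trivial if $q(0+)=0$. Otherwise choose $b$ with $\lambda(b)=q(0+)$. The ratio $q/q_b$ is log-concave and tends to one at zero. So there is $y_0\ge0$ such that $q\ge q_b$ below $y_0$ and $q\le q_b$ above it. Therefore
$$
\int y\,(q-q_b)=\int(y-y_0)(q-q_b)\le0,
$$
and the mean of $q$ is at most $a(b)$. ∎

### C.2 Proof of Lemma C.1

Discard any zero $w_j$ and normalize the others, adjusting $R$ accordingly. Call $j$ *censored* if $H_j$ reveals only the sign of $w_j^{\sf T}x$. For ReLU this means $H_j=0$, which has probability $p=\frac12$. For the step gate it has probability $p=1$.

**The posterior.** Fix a sign pattern for $(w_j^{\sf T}x)_j$. Let $O'$ consist of the values $w_j^{\sf T}x$ that are uncensored under this pattern, together with $R(H')x$. Here $H'$ is computed from those values as though the pattern held. Given $O'$, the vector $x$ is standard Gaussian on an affine subspace $L$.

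On the event that the pattern occurs, $O$ and $O'$ determine each other. This event is the intersection of an $O'$-measurable event with the sign constraints for the censored indices. By Bayes' rule, the law of $x$ given $O$ is almost surely the standard Gaussian on $L$ conditioned on the polyhedron $K\subseteq L$ cut out by those constraints. The dimension of $L$ satisfies
$$
\ell:=\dim L\ge d-r-\#\{j\text{ uncensored}\}. \tag{C.1}
$$
Conditioning a standard Gaussian on a convex set gives covariance at most the identity (Brascamp and Lieb, 1976). Thus $C\preceq I$.

**The boundary terms.** Let $P$ project onto the directions of $L$, let $\rho$ be the posterior density, and put $\hat x=\mathbb E[x\mid O]$. For censored $j$, the variable $Y_j=|w_j^{\sf T}x|$ is affine on $K$. Put $a_j=\mathbb E[Y_j\mid O]$.

If $Pw_j\ne0$, let $q_j$ be the posterior density of $Y_j$ and set $h_j=q_j(0+)$. If $Pw_j=0$, then $Y_j$ is almost surely a positive constant given $O$, and we set $h_j=0$. In both cases,
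$$
h_j=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\,\mathbb P(Y_j\le\varepsilon\mid O). \tag{C.2}
$$

Apply the divergence theorem on $K$ to the field $(x-\hat x)\rho(x)$. Its divergence is $(\ell-(x-\hat x)^{\sf T}x)\rho$, which integrates to $\ell-\operatorname{tr}C$. On a facet $\{Y_j=0\}$, the outward normal component of $x-\hat x$ is $a_j/|Pw_j|$, and the integral of $\rho$ is $|Pw_j|h_j$. Every facet comes from a censored index, so
$$
\ell-\operatorname{tr}C\le\sum_{j\text{ censored}}h_ja_j. \tag{C.3}
$$

**Averaging.** Up to normalization, $q_j(y)$ is a Gaussian density of variance $|Pw_j|^2\le1$ times the Gaussian measure of the slice $K\cap\{Y_j=y\}$. The second factor is log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). So Lemma C.2 gives $h_ja_j\le\Psi(h_j)$.

Given that $j$ is censored, $Y_j$ is half-normal. By (C.2) and Fatou's lemma, $\mathbb E[h_j\mid j\text{ censored}]\le\sqrt{2/\pi}$. Jensen's inequality now gives
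$$
\mathbb E[h_ja_j\mid j\text{ censored}]\le2/\pi .
$$
Combining this with (C.1) and (C.3),
$$
\mathbb E[d-\operatorname{tr}C]\le r+(1-p)J+\frac2\pi\,pJ=r+\theta J.\qquad∎
$$

## D. Proof of Theorem 4.4

### D.1 Part (i)

By Theorem 4.1, it suffices to show that $E_k(A)\le E_{k+1}(A)+7\|N\|^2$ for $N=A-I$. This is trivial if $N=0$, so we scale to $\|N\|=1$. If $k\ge d-1$, then $E_k\le1$ and we are done.

Otherwise, $E_{k+1}$ is the infimum of $\|(N-D)P\|_F^2$ over diagonal $D$ and orthogonal projectors $P$ of rank $d-k-1$. By density we may assume that every $P_{ii}>0$. For such a $P$, the optimal $D$ has $D_{ii}=(NP)_{ii}/P_{ii}$, so $D_{ii}^2\le1/P_{ii}$.

Let $j$ minimize $P_{jj}$. We choose a unit vector $v\in\ker P$ and a diagonal matrix $D'$ as follows.

- If $P_{jj}\ge\frac12$, take any such $v$ and $D'=D$. Then $|D'v|^2\le2$.
- If $P_{jj}<\frac12$, take $v=(I-P)e_j/\sqrt{1-P_{jj}}$, and obtain $D'$ from $D$ by setting entry $j$ to zero. Then $|D'v|^2\le2\sum_iP_{ij}^2/P_{jj}=2$.

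Passing from $D$ to $D'$ changes at most one row of $(N-D)P$, and the new row has norm at most one. By (A.2),
$$
E_k\le\|(N-D')(P+vv^{\sf T})\|_F^2\le\|(N-D)P\|_F^2+1+(1+\sqrt2)^2 .
$$
The additive constant is less than $7$. ∎

### D.2 Part (ii)

**Reduction to two coordinates.** Give the layers disjoint sets $I_t\subset\{1,\dots,m\}$ of sizes $r_t+1$. One coordinate is left over and contributes error one. Set $B_{T+1,0}=I$. Layer $t$ reads only coordinates in $I_t$ and writes only to coordinates in $m+I_t$. Diagonal matrices and scalar gates preserve supports, so no layer reads the output of another.

Choose two indices $i=i(t)$ and $j=j(t)$ in $I_t$. Write $\xi=x_i$ and $\eta=x_j$, and set $w_t=e_i$. For each of the other $r_t-1$ indices $k\in I_t$, give $W_t$ the row $\tau e_k^{\sf T}$ and set $(B_{t0})_{kk}=1/\tau$. This row reads $(1+\tau\sigma(\xi))x_k$, which the layer writes to coordinate $m+k$. Its error vanishes as $\tau\to0$.

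One row remains for the pair $(\xi,\eta)$. If it yields total squared error at most $1-c$ in the limit, the risk is at most $1+T(1-c)$. Since $E_r(A_{\rm copy})=T+1$, the gain is then at least $cT$.

**The remaining row.** Use the row $\tau e_i^{\sf T}+\frac16e_j^{\sf T}$, with $(B_{t0})_{ii}=1/\tau$ and $(B_{t0})_{jj}=0$. It reads
$$
z^\tau=z+\tau\xi_+\xi,\qquad z=\xi+\xi_+\eta/6 .
$$
The layer writes this value along $e_{m+i}+(\delta/\tau)e_{m+j}$. Set $w_{T+1}=\tau\sum_te_{m+i(t)}$, so that the output gate on layer $t$ equals $\tau z^\tau_+$. Let $B_{T+1,t}$ have entry $\gamma$ at $m+i$, entry $0$ at $m+j$, and entry $1$ elsewhere.

Up to $O(\tau)$ in $L^2$, the layer contributes $\gamma z$ as its estimate of $\xi$ and $\delta z_+^2$ as its estimate of $\eta$. All other effects of the output gate, including its action on $x$, are $O(\tau)$ in $L^2$.

We have $\mathbb E[\xi z]=1$ and $\mathbb Ez^2=73/72$, so the best $\gamma$ gives error $1/73$. Next, $z_+^2=\xi_+^2(1+\eta/6)_+^2$. Gaussian integration by parts gives
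$$
\mathbb E[\eta z_+^2]=\tfrac16\,\mathbb E(1+\eta/6)_+\ge\tfrac16 ,
$$
and direct calculation gives
$$
\mathbb Ez_+^4\le\tfrac32\,\mathbb E(1+\eta/6)^4=\tfrac{505}{288}.
$$
So the best $\delta$ gives error at most $1-8/505$. We may therefore take
$$
c=\frac8{505}-\frac1{73}=\frac{79}{36865}>\frac1{500}.\qquad∎
$$

## E. Proof of Proposition 4.5

**Part (i).** Appendices A and C were written for nonlinear layers, and Appendix D.1 uses the network only through Theorem 4.1.

For a constant gate, $Z$ in (A.1) is a fixed linear measurement of rank at most $r$. Conditioning on $Z$ and applying (A.2) gives risk at least $E_r(A)$. Linear layers already have optimal risk $E_r(A)$, so the gain is zero.

**Part (ii).** Use the reduction of Appendix D.2, now with $w_{T+1}=0$ and $B_{T+1,t}=I$. Take $e_j^{\sf T}$ as the remaining row, with $(B_{t0})_{jj}=\tau$. It reads $z=(\tau+\sigma(\xi))\eta$. The layer estimates $(\xi,\eta)$ by
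$$
\begin{cases}\big(-\sqrt{2/\pi},\;z/\tau\big)&\text{if }|z|\le\tau^{3/4},\\[2pt] \Lambda(z)&\text{otherwise,}\end{cases}
$$
where
$$
\Lambda_{\rm step}(z)=\big(\sqrt{2/\pi},\,z\big),\qquad \Lambda_{\rm ReLU}(z)=\frac\pi{\sqrt8}\sqrt{|z|}\;(1,\operatorname{sign}z).
$$

The event $\{\xi>0,\ |z|\le\tau^{3/4}\}$ has probability $O(\tau^{3/4}\log(1/\tau))$. The squared norm of the estimate on it is $O(\tau^{-1/2})$, so its contribution vanishes. Off this event the estimate is bounded by $C(1+|x|)$. Hence, as $\tau\to0$, the estimate converges in $L^2$ to $(-\sqrt{2/\pi},\eta)$ on $\{\xi\le0\}$ and to $\Lambda(\sigma(\xi)\eta)$ on $\{\xi>0\}$.

For the step gate the limiting error is $1-2/\pi$, so $c=2/\pi$.

For ReLU, the error given $\xi\le0$ is again $1-2/\pi$. We also have
$$
\mathbb E|\xi\eta|=\frac2\pi,\qquad \mathbb E|\xi|^{3/2}\,\mathbb E|\eta|^{1/2}=\frac1{\sqrt2},
$$
where the second identity follows from the reflection formula for the gamma function. The error given $\xi>0$ is therefore
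$$
2\Big(1-2\cdot\frac\pi{\sqrt8}\cdot\frac1{\sqrt2}+\frac{\pi^2}8\cdot\frac2\pi\Big)=2-\frac\pi2 .
$$
Averaging the two cases gives error $\frac32-\frac\pi4-\frac1\pi$, so $c=\frac\pi4+\frac1\pi-\frac12$. ∎
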